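\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\def\CI{{\mathcal I}}
\def\CD{{\mathcal D}}
\def\CK{{\mathcal K}}
\def\CP{{\mathcal P}}
\def\OPT{\mathrm{OPT}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\begin{document}

\title{Age-centric Caching: Hardness for Uniform Sizes and an Efficient Approximation Scheme for Arbitrary Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In age-centric caching, the utility of a cached item falls with its age of information (AoI). Updates are scheduled over a finite horizon, subject to a cache capacity and a backhaul capacity. Ahani, Yuan, and Sun stated that this problem is polynomial-time solvable for items of equal size, and gave an algorithm without a worst-case guarantee for general sizes. We revisit both cases, for nonnegative and non-increasing utility functions given as tables. First, we show that the tractability statement is false unless P${}={}$NP: with unit sizes, the problem is strongly NP-hard for every fixed backhaul capacity. Second, we recover tractability for unit sizes when the two capacities differ by a constant. Next, as our main result, we give a deterministic efficient polynomial-time approximation scheme for arbitrary sizes, capacities, and horizons. It attains a fraction $1-\delta$ of the optimum, exceeds neither capacity, and runs in time equal to a function of $\delta$ times a fixed polynomial in the input length. A fully polynomial scheme is impossible unless P${}={}$NP. Finally, we extend the scheme to cyclic schedules with a prescribed period.
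\end{abstract}}
\maketitle

\section{Introduction}

The age of information (AoI) measures how much time has passed since the data held by a receiver was generated~\cite{KaYaGr12}. A cache of dynamic content can keep the AoI low only by downloading its items repeatedly. The items then compete for two resources, namely storage space and the backhaul link.

Ahani, Yuan, and Sun~\cite{AhYuSu20} formalized this competition as the AoI-driven cache optimization problem (ACOP). Each item has a size and a utility that falls with age, and one seeks a schedule of maximum total utility over $T$ slots. They proved NP-hardness by a reduction from the knapsack problem. Their main theorem states that the case of uniform size, ACOP$_\text{u}$, reduces to minimum-cost flow and is therefore solvable in polynomial time. For general sizes they developed a column generation algorithm, which performs well in experiments but has no proven approximation ratio.

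We ask how close to the optimum a polynomial-time algorithm can get, with or without uniform sizes. Throughout, utilities are nonnegative, non-increasing, and given as tables. Thus, as in~\cite{AhYuSu20}, polynomial time allows polynomial dependence on $T$. The contributions are as follows.

\begin{itemize}
\item We prove that ACOP$_\text{u}$ is strongly NP-hard for every fixed backhaul capacity, even if the cache can hold all items (Theorem~\ref{th:hard}). Hence the tractability theorem of~\cite{AhYuSu20} cannot hold unless P${}={}$NP. We also give an instance with two items and two slots on which the flow reformulation returns a wrong value.

\item We show that ACOP$_\text{u}$ is solvable in polynomial time if the cache capacity exceeds the backhaul capacity by at most a constant number of items (Theorem~\ref{th:dp}).

\item We give a deterministic efficient polynomial-time approximation scheme (EPTAS) for ACOP with arbitrary sizes, capacities, and horizon (Theorem~\ref{th:main}). For $0<\delta\le 1/2$, it finds a feasible schedule with at least $1-\delta$ times the optimal utility. Its running time is $2^{(1/\delta)^{O(1/\delta)}}$ times a polynomial whose degree is independent of $\delta$. By the first result, the dependence on $1/\delta$ cannot be made polynomial unless P${}={}$NP.

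\item We obtain the same approximation guarantee for cyclic schedules of a given period $T$ (Theorem~\ref{th:cyclic}).
\end{itemize}

\section{Related Work}

Update policies for keeping a cache fresh are derived in \cite{YaCiYeWi17,TaCi19,BaUl20}, mainly by optimizing update rates or intervals. Combinatorial models that followed~\cite{AhYuSu20} add recommendation~\cite{AhYu21} or several cells~\cite{YuDe22}. The multi-cell problem is NP-hard for uniform sizes and a single slot. That result does not apply to ACOP$_\text{u}$, whose single-slot case is solved by sorting. We are not aware of an earlier approximation scheme for ACOP, or of a correction of the tractability theorem.

The closest approximation results concern recharging bandits. With unit sizes and a redundant cache capacity, a download acts like the pull of an arm whose payoff is concave in the time between pulls. Kleinberg and Immorlica~\cite{KlIm18} gave an approximation scheme for the long-run payoff with one pull per round. For $K$ pulls per round and monotone payoffs, long-run ratios of $1-O(1/\sqrt K)$ are known~\cite{SiZhZh21,PaCaSh22}. For pinwheel scheduling, Kleinberg and Mishra~\cite{KlMi26} proved NP-hardness and gave an EPTAS for a gap version. These models have neither item sizes nor a storage constraint. ACOP has two knapsack constraints in every slot, and our guarantee holds for every finite horizon without an additive loss. We do borrow two ideas from this line of work: discarding an intermediate time scale~\cite{KlIm18}, and making room by inserting a few slots~\cite{KlMi26}. Our hardness proof starts from a numerical matching problem of Yu, Hoogeveen, and Lenstra~\cite{YuHoLe04}. Numerical matching was used earlier for the hardness of finite pinwheel scheduling~\cite{KaPe25}.

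We also use established packing techniques. Multidimensional knapsack problems of fixed dimension admit approximation schemes by enumeration and linear programming (LP)~\cite{FrCl84,PaRa09}, although an EPTAS is unlikely already in two dimensions~\cite{KuSh10}. Our subproblem avoids this barrier because an item has the same size in all resources that it uses. This permits a small set of representative items, in the spirit of~\cite{DoKuSh23}. Further ingredients are configuration LPs with approximate separation~\cite{FlGo11}, linear grouping~\cite{FeLu81}, and randomized rounding of intervals with a test at their starting points~\cite{CaCh11}. Columns that describe the whole history of an item appear in~\cite{AhYuSu20}. The main new step is to split each utility function into a short-lived and a long-lived part, schedule the parts on different time scales, and couple them through movable downloads.

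\section{Preliminaries}

\subsection{System Model}

We use the model of the arXiv version of~\cite{AhYuSu20}. There are items $\CI=\{1,\dots,I\}$ with sizes $s_i>0$, a horizon $T$, a cache capacity $C$, and a backhaul capacity $L$. Item $i$ has utilities $f_i(0)\ge\dots\ge f_i(T-1)\ge0$. All data are integers, and we put $f_i(a)=0$ for $a\ge T$. In ACOP$_\text{u}$, all sizes equal one.

A \emph{schedule} of length $n$ specifies the set $\CD_t$ of downloaded items and the set $\CK_t$ of cached items for $t=1,\dots,n$, such that
\[
\CD_t\subseteq\CK_t\subseteq\CK_{t-1}\cup\CD_t,\qquad \CK_0=\emptyset .
\]
An item $i\in\CK_t$ that was last downloaded in slot $t'\le t$ has age $t-t'$ and earns $f_i(t-t')$. The \emph{load} of slot $t$ is the total size of $\CD_t$. A schedule is \emph{cache-feasible} if every $\CK_t$ has total size at most $C$. It is \emph{feasible} if, in addition, every load is at most $L$. ACOP asks for a feasible schedule of length $T$ with maximum total utility, which we denote by $\OPT$.

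Since a downloaded item must fit in the cache, we may assume $s_i\le L\le C$. One item can be downloaded in every slot, so
\begin{equation}\label{eq:trivial}
T\max_i f_i(0)\le\OPT\le T\sum_i f_i(0).
\end{equation}
We assume $\OPT>0$.

A \emph{segment} begins with a download of an item and lasts until just before the item is downloaded again or evicted, or until the schedule ends. A segment of item $i$ with length $g$ earns $F_i(g)=\sum_{a<g}f_i(a)$, which is non-decreasing in $g$. Conversely, any collection of segments defines a schedule if the segments of each item are disjoint.

Notation: We write $\one[\cdot]$ for an indicator, and $\|X\|=(\E X^2)^{1/2}$ for a random variable $X$.

\subsection{Stretching and Shrinking a Schedule}

The next two lemmas turn backhaul overload into additional slots, and additional slots into a loss of utility.

\begin{lemma}\label{le:stretch}
In a cache-feasible schedule, a slot of load $Y$ can be replaced by at most $1+2Y/L$ slots of load at most $L$. The schedule remains cache-feasible and its utility does not decrease.
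\end{lemma}
\begin{IEEEproof}
Let the slot be $t$. Scan $\CD_t$ and open a new group whenever the current group would exceed size $L$. Two consecutive groups have total size above $L$, so there are at most $1+2Y/L$ groups. In the $k$th new slot, download the $k$th group, and cache $\CK_t$ except for the items of later groups. No segment becomes shorter.
\end{IEEEproof}

\begin{lemma}\label{le:shrink}
From a feasible schedule of length $n\ge T\ge2$ and utility $V$, one can compute in polynomial time a feasible schedule of length $T$ and utility at least $(1-1/T)(T/n)^2V$.
\end{lemma}
\begin{IEEEproof}
To delete a slot, discard the segments that begin in it and shorten the other segments containing it by one. This preserves feasibility. Summed over the $n$ choices of the slot, a segment of item $i$ with length $g$ loses
\[
F_i(g)+(g-1)f_i(g-1)\le2F_i(g).
\]
The best choice therefore retains at least a fraction $1-2/n$ of the utility. Repeating this retains at least the fraction
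\[
\prod_{k=T+1}^{n}\frac{k-2}{k}=\frac{T(T-1)}{n(n-1)},
\]
which gives the bound.
\end{IEEEproof}

\section{Problem Complexity Analysis}

We first explain why the flow reformulation in~\cite{AhYuSu20} does not solve ACOP$_\text{u}$. Its graph has collection nodes $n_t$ and $m_t$, and a node $\alpha_{ita}$ meaning that item $i$ has age $a$ in slot $t$. Each $\alpha$-node carries at most one unit of flow. However, nothing prevents $\alpha_{ita}$ and $\alpha_{ita'}$ from both carrying flow, so an item can earn utility twice in one slot.

For an example, take $I=T=C=2$ and $L=1$, with $f_1(0)=f_1(1)=1$ and $f_2(0)=f_2(1)=0$. Then $\OPT=2$. Yet the paths
\begin{align*}
&n_0\to m_0\to\alpha_{110}\to\alpha_{121}\to n_2,\\
&n_0\to n_1\to m_1\to\alpha_{120}\to n_2
\end{align*}
form a feasible flow of utility three. The following theorem shows that no other polynomial-time method can take its place, unless P${}={}$NP.

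\begin{theorem}\label{th:hard}
For every fixed $L\ge1$, ACOP$_\text{u}$ is strongly NP-hard, even if $C=I$. For $L=1$, this holds with all tabulated utilities in $\{2,3,4\}$. There is no fully polynomial-time approximation scheme for these instances unless P${}={}$NP.
\end{theorem}
\begin{IEEEproof}
The following problem is strongly NP-complete~\cite{YuHoLe04}. Given integers $v_1,\dots,v_n,e$ with $\sum_iv_i+n(n+1)=ne$, decide whether there are permutations $\lambda,\mu$ of $\{1,\dots,n\}$ such that $v_i+\lambda(i)+\mu(i)=e$ for all $i$.

We may assume $2\le e-v_i\le2n$, since otherwise the answer is no. Put $d_i=n-1+e-v_i$. Then $n<d_i<3n$ and $\sum_id_i=2n^2$. Substitute $\tau_i=n+1-\lambda(i)$ and $\rho_i=2n+\mu(i)$. The question becomes whether there are orderings $(\tau_i)$ of $\{1,\dots,n\}$ and $(\rho_i)$ of $\{2n+1,\dots,3n\}$ with $\rho_i-\tau_i=d_i$ for all $i$.

Let $L=1$, $T=3n$, and $I=C=2n$. For $0\le a<T$, define
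\[
f_i(a)=\begin{cases}3+\one[a<d_i],& i\le n,\\ 2,& i>n.\end{cases}
\]
Consider any feasible schedule. Let $\tau_i$ be the slot of the first download of item $i$. For $i\le n$, let $\rho_i$ be the slot of its second download. A missing download is given the value $T+1$. The utility is at most
\begin{equation}\label{eq:hardbound}
Q+\sum_{i\le n}\min\{d_i,\rho_i-\tau_i\},
\end{equation}
where
\begin{align*}
Q={}&3\sum_{i\le n}(T+1-\tau_i)+2\sum_{i>n}(T+1-\tau_i)\\
&+\sum_{i\le n}(T+1-\rho_i).
\end{align*}
Indeed, the constant part of $f_i$ can be earned only from slot $\tau_i$ on. The indicator part earns at most $\min\{d_i,\rho_i-\tau_i\}$ before slot $\rho_i$, and at most one per slot from then on.

Each slot has at most one download. Thus $Q$ assigns the weights $3$, $2$, and $1$, each at most $n$ times, to distinct slots. The coefficients $T+1-t$ are positive and strictly decreasing in $t$. Hence
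\[
Q\le Q^*:=\sum_{t=1}^{T}\bigl(4-\lceil t/n\rceil\bigr)(T+1-t),
\]
with equality only if the three weights fill the first, middle, and last $n$ slots, respectively.

Suppose that the utility is at least $Q^*+2n^2$. By \eqref{eq:hardbound}, $Q=Q^*$ and $\rho_i-\tau_i\ge d_i$ for all $i\le n$. Both sides of these inequalities sum to $2n^2$, so all are equalities, and we have the required orderings.

Conversely, suppose that the orderings exist. Download each item $i\le n$ in slots $\tau_i$ and $\rho_i$, download the other items in the middle slots, and never evict. Since $T+1-\rho_i\le n<d_i$, the utility equals $Q^*+2n^2$.

For $L>1$, add $L-1$ items with utility $Z=24n^2+1$ at age zero and none afterwards. Set $C=I$ again, and raise the threshold by $(L-1)TZ$. The original items earn less than $Z$ in total. To reach the threshold, a schedule must therefore download all new items in every slot, which leaves the case $L=1$.

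In these instances, $\OPT$ is a polynomially bounded integer. A fully polynomial scheme would thus compute it exactly in polynomial time.
\end{IEEEproof}

\begin{remark}
Strong NP-hardness persists for strictly decreasing utilities. Replace $f_i(a)$ by $(IT^2+1)f_i(a)+T-a$ for $a<T$. The added terms contribute at most $IT^2$ to any schedule, so a new optimal schedule is also optimal for the original utilities. $\square$
\end{remark}

In the reduction, $C-L$ grows with the instance. Some growth is necessary for hardness.

\begin{theorem}\label{th:dp}
ACOP$_\text{u}$ can be solved exactly in time $(IT+1)^{2(C-L)}$ times a polynomial in the input length.
\end{theorem}
\begin{IEEEproof}
Call a cached item \emph{stale} if its age is positive. A slot with more than $C-L$ stale items has fewer than $L$ downloads, so a stale item can be refreshed at no loss. Hence some optimal schedule has at most $C-L$ stale items in each slot.

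Let the state of a slot be its set of stale items together with their ages. There are at most $(IT+1)^{C-L}$ states. Two states are compatible for slots $t$ and $t+1$ if the following conditions hold. Every item of age $a\ge2$ in slot $t+1$ has age $a-1$ in slot $t$. The items of age one in slot $t+1$ number at most $L$, and none of them is stale in slot $t$.

The latter items must be downloaded in slot $t$. It is optimal to use the remaining backhaul capacity for the other non-stale items with the largest $f_i(0)$, and the cache capacity then holds automatically. Thus a compatible pair determines the best utility of slot $t$. A longest path through the states, from the empty state at $t=1$ to the empty state at $t=T+1$, gives the optimum.
\end{IEEEproof}

\section{Short Horizons and Small Caches}

We now turn to arbitrary sizes. Fix an integer $q\ge100$, and put
\[
\eps=1/q,\qquad R=2q^{10q}.
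\]
A computation is called \emph{efficient} if its running time is at most $2^{q^{O(q)}}$ times a polynomial of fixed degree in the input length.

We need the following \emph{pattern problem}. There are $d$ resources with given capacities. Each item $i$ has a list of options $(\CP,v)$, with at most one option for each $\CP\subseteq\{1,\dots,d\}$. The option earns $v\ge0$ and consumes $s_i$ units of every resource in $\CP$. The task is to select at most one option per item, within the capacities, to maximize the total value.

\begin{lemma}\label{le:pattern}
A $(1-5\eps)$-approximate solution of the pattern problem can be found in time $2^{O(d^2q^2)}$ times a polynomial of fixed degree in the input length.
\end{lemma}
\begin{IEEEproof}
Remove the options that are infeasible on their own. Let $v_{\max}$ be the largest remaining value, which we may assume to be positive. By trying $\Lambda=2^jv_{\max}$ for $0\le j\le\log_2I$, we may assume that the optimum lies in $[\Lambda,2\Lambda)$.

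Put $k=2dq$. An option is \emph{heavy} if $v\ge2\Lambda/k$, and \emph{light} otherwise. A feasible solution has at most $k$ heavy options. The \emph{type} of a heavy option is the pair $(\CP,\lfloor vk/(2\eps\Lambda)\rfloor)$. As $v\le\Lambda$, there are at most $2^d(dq^2+1)$ types. The \emph{representatives} of a type are the $k(q+1)$ smallest items that have an option of this type, or all such items if there are fewer.

Start from an optimal solution. Suppose that item $i$ uses a heavy option but is not a representative of its type. Then the type has $k(q+1)$ representatives, none larger than $i$. At least $kq$ of them use no heavy option, and one of these currently earns at most $2\Lambda/(kq)$. Remove the option of $i$, and switch that representative to its option of the same type. The solution stays feasible and loses at most $4\eps\Lambda/k$. After at most $k$ exchanges, all heavy options belong to representatives, and the total loss is at most $4\eps\Lambda$.

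Enumerate all feasible selections of at most $k$ heavy options of representatives. There are $2^{O(d^2q^2)}$ of them. For each, solve the LP relaxation for the remaining items and capacities, using only light options and an empty option for each item. This LP has one equation per item and $d$ further constraints. At an optimal vertex, at most $d$ items therefore have more than one positive variable. Dropping these items loses at most $2d\Lambda/k=\eps\Lambda$. The best solution found meets the bound.
\end{IEEEproof}

\begin{lemma}\label{le:easy}
If $T<2q(q+1)R$ or $C<RL$, a feasible schedule of utility at least $(1-8\eps)\OPT$ can be computed efficiently.
\end{lemma}
\begin{IEEEproof}
Finding the best feasible schedule of length $n$ is a pattern problem with $d=2n$. The resources are the cache and the backhaul in each slot, and the options are the single-item schedules. Lemma~\ref{le:pattern} thus settles the case $T<2q(q+1)R$.

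Otherwise $C<RL$. Put $h=2qR$ and $n=h+2R=(1+\eps)h$, so that $T\ge qn$. Cut an optimal schedule into $\lceil T/h\rceil$ pieces of length at most $h$. In the first slot of each piece, download all cached items. This increases no age. By Lemma~\ref{le:stretch}, each piece becomes a feasible schedule of length at most $n$, at no loss. Hence the optimum for length $n$ is at least $\OPT/\lceil T/h\rceil$.

Approximate that optimum by Lemma~\ref{le:pattern}, repeat the result $\lfloor T/n\rfloor$ times, and leave the remaining slots empty. The claim follows from
\[
\frac{\lfloor T/n\rfloor}{\lceil T/h\rceil}\ge\frac{1-\eps}{(1+\eps)^2}\ge1-3\eps .
\]
\end{IEEEproof}

\section{Approximation Scheme}\label{sec:scheme}

By Lemma~\ref{le:easy}, it remains to treat instances with
\begin{equation}\label{eq:maincase}
T\ge R,\qquad C\ge RL.
\end{equation}
Here, filling the cache may take a long time, so the horizon cannot be cut into independent pieces. On the other hand, every item is small relative to the cache, although it may occupy the entire backhaul.

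\subsection{Problem Reformulation}

Write each utility function as a nonnegative combination of step functions:
\[
f_i(a)=\sum_{\theta=1}^{T}\bigl(f_i(\theta-1)-f_i(\theta)\bigr)\one[a<\theta].
\]
For a scale $j\in\{0,\dots,q-1\}$, define
\begin{gather*}
W=q^{10j},\quad B=qW,\quad N=q^8,\quad H=NB,\\
\bar H=(N+1)(B+W),\quad M=\lceil T/H\rceil+1 .
\end{gather*}
We have $2qH\le R$. Together with \eqref{eq:maincase}, the definitions give
\begin{equation}\label{eq:sizes}
\begin{gathered}
2HL\le\eps C,\qquad T\le MH\le(1+\eps)T,\\
H\le\bar H\le(1+3\eps)H.
\end{gathered}
\end{equation}

Let $\varphi_i$ be the sum of the terms of $f_i$ with $\theta\le W$, and let $\psi_i$ be the sum of those with $\theta>qH$. Both functions are nonnegative and non-increasing, and $\varphi_i+\psi_i\le f_i$. Moreover, $\varphi_i(a)=0$ for $a\ge W$.

The omitted ranges $q^{10j}<\theta\le q^{10(j+1)}$ are disjoint for different $j$. Thus, for some $j$, a fixed optimal schedule earns at least $(1-\eps)\OPT$ under the utilities $\varphi_i+\psi_i$. The algorithm tries every scale. The rest of the analysis refers to such a $j$.

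Divide time into $M$ \emph{windows}, each consisting of $N$ \emph{blocks} of $B$ slots. The reformulation has two kinds of columns.

\emph{Configurations.} A configuration $c$ describes the downloads in one block. For each item $i$, it specifies a set $\CP_i\subseteq\{1,\dots,B\}$ of slots with a \emph{pinned} download, and at most one \emph{movable} download in a slot outside $\CP_i$. The total load in each slot must be at most $L$. Let $m_i(c)\in\{0,1\}$ indicate whether $i$ has a movable download.

For $\CP=\{t_1<\dots<t_m\}$ and $t_{m+1}=\infty$, put
\[
b_i(\CP)=\sum_{k=1}^{m}\ \sum_{a<t_{k+1}-t_k}\varphi_i(a),\qquad
\Phi_i=\sum_{a<W}\varphi_i(a).
\]
The value of $c$ is $b(c)=\sum_ib_i(\CP_i)$. Deleting an element of $\CP$ removes one term of the outer sum, and this term is at most $\Phi_i$. No other term decreases. Hence
\begin{equation}\label{eq:remove}
b_i(\CP)\le b_i(\CP\setminus\{t\})+\Phi_i .
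\end{equation}

\emph{Plans.} A \emph{stay} is a pair $(u,r)$ of positive integers with $u+r\le M$. It \emph{starts} in window $u$, \emph{serves} windows $u+1,\dots,u+r$, and is \emph{present} in windows $u,\dots,u+r$. It represents a download somewhere in window $u$, after which the item is held until the end of window $u+r$. Its value for item $i$ is
\[
\Phi_i+\bar H\sum_{k=1}^{r}\psi_i\bigl((k+1)\bar H-1\bigr).
\]
A \emph{plan} $\sigma$ is a set of stays that serve disjoint sets of windows. In particular, at most one of them starts in any window. Let $g_i(\sigma)$ be their total value for item $i$. Let $e_w(\sigma)$ indicate whether a stay starts in window $w$, and put
\[
o_w(\sigma)=e_w(\sigma)+\one[\text{a stay of $\sigma$ serves $w$}].
\]

The LP has nonnegative variables $x_{wc}$ and $y_{i\sigma}$:
\begin{subequations}\label{eq:lp}
\begin{align}
\max\ &N\sum_{w,c}b(c)x_{wc}+\sum_{i,\sigma}g_i(\sigma)y_{i\sigma}\\
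\text{s.t. }&\sum_\sigma y_{i\sigma}\le1,\quad\forall i,\label{eq:lpy}\\
&\sum_cx_{wc}\le1,\quad\forall w,\label{eq:lpx}\\
&\sum_{i,\sigma}s_io_w(\sigma)y_{i\sigma}\le(1-2\eps)C,\quad\forall w,\label{eq:lpcache}\\
&\sum_\sigma e_w(\sigma)y_{i\sigma}\le N\sum_cm_i(c)x_{wc},\quad\forall i,w.\label{eq:lpcover}
\end{align}
\end{subequations}
Constraint \eqref{eq:lpcover} requires the movable downloads in a window to cover the stays that start there.

\begin{lemma}\label{le:relax}
The optimum of \eqref{eq:lp} is at least $(1-10\eps)\OPT$.
\end{lemma}
\begin{IEEEproof}
Extend the fixed optimal schedule by empty slots to length $MH$. The last window is then empty. Whenever an item is downloaded in a window, declare one of these downloads movable and the others pinned. Each block becomes a configuration. Let $x_{wc}$ be the fraction of the blocks of window $w$ that equal $c$.

Call a window \emph{active} for item $i$ if $i$ is cached in at least one of its slots. An active window without a download of $i$ is preceded by an active window. So the active windows split into runs $u,\dots,u+r-1$, in which exactly the first window contains a download of $i$. For each run, take the stay $(u,r)$. These stays form a plan $\sigma_i$, and they correspond one-to-one to the movable downloads of $i$. Put $y_{i\sigma_i}=1-3\eps$ and set the other $y$-variables to zero. Constraints \eqref{eq:lpy}, \eqref{eq:lpx}, and \eqref{eq:lpcover} hold.

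Plan $\sigma_i$ serves $w$ only if $w-1$ is active for $i$. In that case, $i$ is cached in the first slot of window $w-1$ or is downloaded during that window. Such items have total size at most $C+HL$. The items with a stay starting in $w$ have total size at most $HL$. Since $(1-3\eps)(C+2HL)\le(1-2\eps)C$ by \eqref{eq:sizes}, constraint \eqref{eq:lpcache} holds.

We next compare the values. The segments of item $i$ that begin in a given block earn at most $b_i(\CP)$ under $\varphi_i$, where $\CP$ is the set of all download slots of $i$ in the block. By \eqref{eq:remove}, the total $\varphi$-utility is at most $N\sum_{w,c}b(c)x_{wc}$ plus the terms $\Phi_i$ of all stays.

For the $\psi$-utility, consider a run of length $r$ starting at $u$, and one step function $\one[a<\theta]$ with $\theta>qH$. Whenever the item is cached in window $u+k-1$, where $1\le k\le r$, its age is at least $(k-2)H$. The run therefore earns at most $\min\{rH,\theta+2H\}$ under this function. The same function contributes
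\[
\bar H\min\{r,\lfloor\theta/\bar H\rfloor-1\}\ge\min\{rH,\theta-4H\}
\]
to the value of the stay. The ratio of the two amounts is at least $(\theta-4H)/(\theta+2H)\ge1-6\eps$.

Summing over step functions and runs, the LP solution has value at least $(1-3\eps)(1-6\eps)(1-\eps)\OPT$, as required.
\end{IEEEproof}

\subsection{Column Generation}

The LP has exponentially many columns. We generate them by the ellipsoid method with approximate separation, as in~\cite{FlGo11}. We also put the solution on a grid, which will make the rounding deterministic.

\begin{lemma}\label{le:solve}
One can efficiently compute a prime $p\ge I+MN$ and a feasible solution of \eqref{eq:lp} with value at least $(1-19\eps)\OPT$, whose entries are multiples of $1/p$. The number $p$ is at most $2^{q^{O(q)}}$ times a polynomial of fixed degree in the input length.
\end{lemma}
\begin{IEEEproof}
Let $\alpha_i,\beta_w,\pi_w,\lambda_{iw}\ge0$ be the dual variables of \eqref{eq:lpy}--\eqref{eq:lpcover}. The dual minimizes
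\[
\sum_i\alpha_i+\sum_w\beta_w+(1-2\eps)C\sum_w\pi_w
\]
subject to
\begin{align}
\alpha_i&\ge g_i(\sigma)-\sum_w\bigl(s_i\pi_wo_w(\sigma)+\lambda_{iw}e_w(\sigma)\bigr),\label{eq:dual1}\\
\beta_w&\ge N\Bigl(b(c)+\sum_i\lambda_{iw}m_i(c)\Bigr),\label{eq:dual2}
\end{align}
for all $i,\sigma$ and all $w,c$, respectively.

The right side of \eqref{eq:dual1} is additive over the stays of $\sigma$. Maximizing it means selecting disjoint intervals of maximum weight, which dynamic programming does exactly.

Maximizing the right side of \eqref{eq:dual2} is a pattern problem with $d=B$. For each item and set of download slots, the option value is that of the best way to declare at most one download movable. Lemma~\ref{le:pattern} solves this problem within a factor $1-5\eps$.

Our separation routine tests the columns found in these two ways. If it finds no violation, then dividing all $\beta_w$ by $1-5\eps$ gives a feasible dual point.

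For a target $Z$, add the constraint that the dual objective is at most $Z$, and run the ellipsoid method for rational polyhedra~\cite[Ch.~6]{GrLoSc88} with this routine. After polynomially many steps, either the routine accepts a point, or the inequalities returned so far have no common solution. In the first case, the LP optimum is at most $Z/(1-5\eps)$. In the second case, by duality, the LP restricted to the returned columns has optimum above $Z$.

Use the targets $Z=(1-\eps)^kT\sum_if_i(0)$ for $0\le k\le\lceil q\ln(2I)\rceil$. By \eqref{eq:trivial}, one of them satisfies
\[
(1-16\eps)\OPT\le Z<(1-15\eps)\OPT .
\]
For this target, Lemma~\ref{le:relax} excludes the first case. Solving the LP restricted to all returned columns therefore gives a solution of value at least $(1-16\eps)\OPT$.

Let $n_0$ be the number of these columns. Choose a prime $p$ between $\max\{qn_0,I+MN\}$ and twice that number. Multiply the solution by $1-\eps$. Then round the $x$-variables up, and the $y$-variables down, to multiples of $1/p$. Constraint \eqref{eq:lpx} holds because $n_0/p\le\eps$, and the rounding directions preserve the other constraints. By \eqref{eq:trivial} and \eqref{eq:sizes},
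\[
g_i(\sigma)\le M\bar Hf_i(0)\le2\,\OPT .
\]
Rounding down thus loses at most $2\eps\OPT$, and the lemma follows.
\end{IEEEproof}

\subsection{Attaining Solution Integrality}

Take the solution of Lemma~\ref{le:solve}. For each item $i$, draw a plan $\sigma_i$ with probabilities $y_{i\sigma}$. For each window $w$, draw $N$ configurations $c_{w1},\dots,c_{wN}$, each with probabilities $x_{wc}$. Unused probability goes to the empty plan or configuration.

To make the draws, evaluate a uniformly random polynomial of degree at most two over $\mathbb Z_p$ at $I+MN$ distinct points, and use one value for each draw. Any three draws are then independent, and there are only $p^3$ outcomes.

From an outcome we build a \emph{draft} schedule of length $M\bar H$. Each window of the draft consists of $N+1$ \emph{frames} of $B+W$ slots. The first slot of frame $N+1$ is the \emph{spill slot} of the window. Only spill slots may have load above $L$.

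Call item $i$ \emph{large} if $s_i>\eps L$, and \emph{small} otherwise. Number the items so that $s_1\ge\dots\ge s_I$. The construction has four steps.

\emph{Step 1: Prune the stays.} Put $X_w=\sum_is_io_w(\sigma_i)$, computed before any pruning. Keep a drawn stay $(u,r)$ if and only if $X_u\le C-HL$.

\emph{Step 2: Place the configurations.} For $k\le N$, perform the pinned downloads of $c_{wk}$ in the first $B$ slots of frame $k$ of window $w$. The movable downloads are not performed. A movable download of a large item $l$ leaves a \emph{hole} with label $l$ in its slot. The movable downloads of small items leave \emph{reserved space} in their slot, equal to their total size.

\emph{Step 3: Start the kept stays.} In each window $w$, process the items that have a kept stay starting in $w$, in increasing order of index. A frame of $w$ is \emph{forbidden} for $i$ if it contains a pinned download of $i$. Item $i$ receives one download as follows.
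\begin{itemize}
\item If $i$ has at least $q$ forbidden frames, use the spill slot.
\item Otherwise, if $i$ is large, use a free hole with label at most $i$, outside its forbidden frames. If $i$ is small, use $s_i$ units of unused reserved space in a slot outside its forbidden frames.
\item If there is no such hole or space, the item \emph{fails} and uses the spill slot.
\end{itemize}

\emph{Step 4: Determine the cache.} After a pinned download, hold the item until the end of the frame. After the download of a stay $(u,r)$, hold it until the end of window $u+r$. An item is cached whenever at least one of these rules applies.

A hole with label at most $i$ has size at least $s_i$. Hence every slot other than a spill slot has load at most $L$.

\begin{lemma}\label{le:draft}
The draft is cache-feasible for every outcome. Its utility $V$ satisfies $\E V\ge(1-20\eps)\OPT$.
\end{lemma}
\begin{IEEEproof}
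Consider the kept stays that are present in window $w$, if any, and let $u$ be their latest starting window. All of them are present in $u$. Their items therefore have total size at most $X_u\le C-HL$. The items with pinned downloads in $w$ add at most $HL$. This proves cache feasibility.

Condition on $\sigma_i$, and let $(u,r)$ be one of its stays. The terms of $X'=\sum_{l\ne i}s_lo_u(\sigma_l)$ keep their distributions, are pairwise independent, and lie in $[0,2L]$. By \eqref{eq:lpcache}, $X'$ has mean at most $(1-2\eps)C$ and variance at most $2LC$. The stay is pruned only if
\[
X'>C-(H+2)L\ge(1-\eps)C.
\]
By Chebyshev's inequality, this has probability at most $2L/(\eps^2C)\le2q^2/R\le\eps$.

We claim that $V$ is at least the total value of the drawn configurations and the kept stays. Since $f_i\ge\varphi_i+\psi_i$, we can count the two parts separately.

Suppose that item $i$ has pinned downloads in the slots $\CP_i\ne\emptyset$ of a frame. It has no other download in that frame, and it is held for at least $W$ slots from the last one. So it earns at least $b_i(\CP_i)$ in the frame under $\varphi_i$. Similarly, the download that starts a stay is the only download of $i$ in its frame, and it earns $\Phi_i$ there. These contributions come from distinct pairs of an item and a frame.

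If a kept stay $(u,r)$ serves window $u+k$, then the item is cached in all $\bar H$ slots of that window, with age at most $(k+1)\bar H-1$. The stays of an item serve disjoint sets of windows. So their $\psi$-terms are earned as well, which proves the claim.

Taking expectations, $\E V$ is at least $1-\eps$ times the value of the LP solution. Lemma~\ref{le:solve} completes the proof.
\end{IEEEproof}

\begin{lemma}\label{le:spill}
The load $Y_w$ of the spill slot of window $w$ satisfies $\|Y_w\|\le11\eps HL$.
\end{lemma}
\begin{IEEEproof}
We bound three contributions.

\emph{Items with at least $q$ forbidden frames.} Each has at least $q$ pinned downloads in the window, and the pinned load is at most $HL$ in total. So these items have total size at most $\eps HL$.

\emph{Large items that fail.} Let the large items be $1,\dots,I_0$. For $0\le i\le I_0$, define the demand and supply
\[
D(i)=\sum_{l\le i}e_w(\sigma_l),\qquad
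S(i)=\sum_{k=1}^{N}\sum_{l\le i}m_l(c_{wk}).
\]
A frame has at most $qB$ holes. Together with \eqref{eq:lpcover}, this gives $\E D(i)\le\E S(i)\le qH$.

Let $i$ be the last large item that fails, if there is one. Its forbidden frames contain at most $q^2B\le\eps H$ holes. All other holes with label at most $i$ have been taken by earlier items. The number of failed large items is therefore at most
\begin{equation}\label{eq:fail}
D(i)-S(i)+\eps H .
\end{equation}

Each item adds at most one to $\E D(\cdot)$, and $\eps H\ge1$. We can thus choose fixed indices $0=i_0<\dots<i_m=I_0$ such that every increment $\E D(i_k)-\E D(i_{k-1})$ is at most $2\eps H$, and all but the last are at least $\eps H$. Then $m\le q^2+1\le2q^2$.

Put $\Delta_k=D(i_k)-S(i_{k-1})$. We have $\E\Delta_k\le2\eps H$, and pairwise independence gives
\[
\operatorname{Var}\Delta_k\le qH+N(qB)^2\le2q^2H^2/N\le(2H/q^3)^2 .
\]
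If $i_{k-1}<i\le i_k$, then $D(i)-S(i)\le\Delta_k$. Hence \eqref{eq:fail} is at most
\[
3\eps H+\sum_{k=1}^{m}|\Delta_k-\E\Delta_k| .
\]
The norm of this expression is at most $3\eps H+2q^2\cdot2H/q^3=7\eps H$. Since sizes are at most $L$, the load of the failed large items has norm at most $7\eps HL$.

\emph{Small items that fail.} Let $D$ be the total size of the small items with $e_w(\sigma_i)=1$, and let $S$ be the total reserved space in the window. By \eqref{eq:lpcover}, $\E D\le\E S\le HL$. By pairwise independence,
\[
\operatorname{Var}(D-S)\le\eps HL^2+N(BL)^2\le(\eps HL)^2 .
\]
It follows that $\|\max\{D-S,0\}\|\le\eps HL$.

Suppose that a small item fails. Its forbidden frames contain at most $qBL\le\eps HL$ reserved space. At most $H$ other slots have reserved space, and each has less than $\eps L$ of it left. So small items of total size at least $S-2\eps HL$ have been placed. The load of the failed small items is thus at most $\max\{D-S,0\}+2\eps HL$, which has norm at most $3\eps HL$.

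The triangle inequality gives the result.
\end{IEEEproof}

\subsection{Algorithm Summary and Guarantee}

Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[ht]
\caption{Approximation scheme for ACOP}\label{alg:main}
\begin{algorithmic}[1]
\STATE $q\gets\lceil100/\delta\rceil$; $R\gets2q^{10q}$
\IF{$T<2q(q+1)R$ or $C<RL$}
\RETURN the schedule of Lemma~\ref{le:easy}
\ENDIF
\FOR{$j=0,\dots,q-1$}
\STATE Compute $p$ and an LP solution as in Lemma~\ref{le:solve}
\FOR{each of the $p^3$ outcomes}
\STATE Build the draft by Steps 1--4
\STATE Stretch every spill slot by Lemma~\ref{le:stretch}
\STATE Shrink the result to length $T$ by Lemma~\ref{le:shrink}
\ENDFOR
\ENDFOR
\RETURN the best schedule found
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Consider any ACOP instance with nonnegative, non-increasing utilities given as tables, and let $0<\delta\le1/2$. Algorithm~\ref{alg:main} deterministically returns a feasible schedule of length $T$ with utility at least $(1-\delta)\OPT$. Its running time is $2^{(1/\delta)^{O(1/\delta)}}$ times a polynomial of fixed degree in the input length.
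\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{le:easy}, we may assume \eqref{eq:maincase}. The feasibility arguments apply to every scale and every outcome, so all candidates are feasible.

Fix the scale used in the analysis above. Let $n$ be the random length of the draft after stretching. Then $n\ge M\bar H\ge T$. Lemmas~\ref{le:stretch} and~\ref{le:spill}, together with \eqref{eq:sizes}, give
\[
\|n\|\le M\bar H+\frac2L\sum_w\|Y_w\|\le(1+25\eps)(1+\eps)T .
\]
Some outcome satisfies $V/n^2\ge\E V/\E n^2$. By Lemmas~\ref{le:shrink} and~\ref{le:draft}, and since $1/T\le\eps$, its final schedule has utility at least
\[
\frac{(1-\eps)(1-20\eps)}{(1+25\eps)^2(1+\eps)^2}\,\OPT\ge(1-73\eps)\OPT .
\]
This is at least $(1-\delta)\OPT$.

Stretching replaces a spill slot by at most $I$ slots, so each outcome is processed efficiently. There are $q$ scales and $p^3$ outcomes per scale. The time bound now follows from Lemma~\ref{le:solve}.
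\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:main} concerns worst-case approximability. Its dependence on $\delta$ is far too large for practical use, and we have not optimized the constants. $\square$
\end{remark}

\section{Extension to Cyclic Schedule}

Following~\cite{AhYuSu20}, we also consider schedules that repeat every $T$ slots. Slot indices are now taken modulo $T$, so that $\CK_0=\CK_T$. Every item that is ever cached must be downloaded at least once per period. Segments may wrap around, and the objective is the utility of one period.

\begin{theorem}\label{th:cyclic}
Under the assumptions of Theorem~\ref{th:main}, the same approximation ratio and running time can be achieved for cyclic schedules of prescribed period $T$. For arbitrary sizes, the cyclic problem has no fully polynomial-time approximation scheme unless P${}={}$NP.
\end{theorem}
\begin{IEEEproof}
Let $\OPT$ denote the cyclic optimum. Inequality \eqref{eq:trivial} still holds. The proofs of Lemmas~\ref{le:stretch} and~\ref{le:shrink} apply unchanged to segments on a cycle.

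Consider Lemma~\ref{le:easy}. For $T<2q(q+1)R$, use cyclic single-item schedules as options. In the other case, cut one period of the cyclic optimum into pieces as before. Each piece begins by downloading its cache, so the same bound results. The acyclic output is also a cyclic schedule with the same utility.

For Section~\ref{sec:scheme}, take window indices modulo $M$, and allow all stays $(u,r)$ with $1\le u,r\le M$. Three arguments need an adjustment.

First, in Lemma~\ref{le:relax}, insert the $MH-T$ additional slots between slots $T$ and $1$. They have no downloads, and they hold exactly the items whose segments cross that boundary. No segment becomes shorter. Since every cached item has a download, the active windows again split into runs of length at most $M$. The rest of the proof is unchanged.

Second, in Lemma~\ref{le:solve}, the best plan is a set of disjoint arcs of maximum weight. Try the empty plan and each possible stay. Once one stay is fixed, the others are disjoint intervals in the remaining windows, and dynamic programming applies.

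Third, in Step~1, keep a stay with $u+r>M$ only if both $X_u$ and $X_1$ are at most $C-HL$. Each kept stay that is present in window $w$ is then present in all windows $u',\dots,w$, for some $u'\le w$ with $X_{u'}\le C-HL$. Here $u'$ is its starting window or window $1$. Taking the largest $u'$ among these stays proves cache feasibility as in Lemma~\ref{le:draft}. The probability of pruning a stay is now at most $2\eps$.

The remaining estimates are unchanged. They give a ratio of at least $1-74\eps\ge1-\delta$.

For the last statement, we use the strongly NP-complete 3-Partition problem~\cite{GaJo79}. It asks whether $3m$ integers, each strictly between $L/4$ and $L/2$ and with total $mL$, can be split into $m$ sets of sum $L$. Use these integers as sizes. Put $T=m$, $C=mL$, and $f_i(a)=1$ for $a<T$. Utility $3m^2$ is attainable if and only if all items can be downloaded within one period, that is, if and only if the partition exists. As the optimum is an integer of at most $3m^2$, a fully polynomial scheme would decide this in polynomial time.
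\end{IEEEproof}

\section{Conclusions}

Unequal sizes are not the only source of difficulty in age-centric caching. The timing of updates makes the finite-horizon problem strongly NP-hard already for unit sizes and one download per slot. For unit sizes, exact tractability returns when the two capacities differ by a constant. For nonnegative, non-increasing, tabulated utilities, the general problem admits a deterministic EPTAS in both its acyclic and cyclic forms, and neither form admits a fully polynomial scheme unless P${}={}$NP. We leave open the exact complexity of the cyclic problem with uniform sizes, and whether the running time can be made singly exponential in a polynomial of $1/\delta$.

\end{document}
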